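# Theory on Expert Specialization for Log-Concave Tasks in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Experts (MoE) model avoids forgetting in continual learning (CL) by letting its experts specialize to recurring tasks. We study when specialization can be guaranteed efficiently without task identifiers. Each round brings $s\ge1$ samples. Each recurring linear task has its own unknown, well-conditioned, log-concave input distribution. An adversary controls the order of the rounds and the content of all other rounds.

We prove that $2/\alpha$ experts can recover every task that occupies an $\alpha$ fraction of the rounds. For each fixed $\alpha$, the time is polynomial in the dimension $d$, even when $s=1$. The main step shows that **every log-concave distribution has a sum-of-squares certificate of anti-concentration whose degree does not depend on the dimension**. For Gaussian tasks and $s=O(\log(1/\alpha))$, the exponent of $d$ is $O(s\alpha^{-2/s})$. A statistical query lower bound matches this exponent when the adversary may withhold a constant fraction of a task's batches.

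## 1 Introduction

In CL, one model trained on a sequence of conflicting tasks forgets the earlier ones. An MoE model can avoid this by keeping different tasks in different experts. Li et al. (2025) initiated the theory of this mechanism for overparameterized linear regression. In their model, tasks are drawn uniformly from a fixed pool, and every batch contains one planted sample that identifies its task. The other inputs are isotropic Gaussian.

The question behind that model is whether a learner can discover the recurring tasks by itself. Tasks may have different input distributions, and they may be interleaved with arbitrary other data. When $s<d$, a generic batch is fitted exactly by some linear model, so a single round does not reveal whether its task recurs.

This problem is list-decodable linear regression with batches. For small batches, the known efficient algorithms need a sum-of-squares (SoS) proof that the inputs do not concentrate near any hyperplane. To our knowledge, such proofs with dimension-independent degree were available essentially only for rotation-invariant distributions and their linear images. We make three contributions.

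*We prove certifiable anti-concentration for all log-concave distributions* (Theorem 1). No symmetry, independence of coordinates or bound on the Poincaré constant is needed.

*We give a specialization guarantee for every batch size* (Theorem 2). At $s=1$ it solves list-decodable regression under any well-conditioned log-concave distribution in time $d^{O_\alpha(1)}$. With $s\approx\log(1/\alpha)$, the exponent drops to $O(\log(1/\alpha))$.

*We determine the exponent for Gaussian tasks* when batches can be withheld (Theorems 2 and 3). In the statistical query sense it is $\Theta(s\alpha^{-2/s})$.

## 2 Related work

**Continual learning and MoE.** Evron et al. (2022) and Lin et al. (2023) analyze forgetting for one linear model, and Li et al. (2025) treat several experts. Makkuva et al. (2019) learn a softmax MoE whose gate vectors are orthogonal to its experts. Cao, Qi and Wang (2026) learn ungated mixtures of linear regressions in fully polynomial time. The last two results assume standard Gaussian inputs and that all data follow the mixture.

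**List-decodable regression.** Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020) introduced certifiable anti-concentration. For Gaussian inputs they use $d^{O(\alpha^{-4})}$ samples and $d^{O(\alpha^{-8})}$ time. Our minimum-norm objective and rounding by votes come from this work.

Bakshi et al. (2024) went beyond rotation invariance. They gave certificates of quasi-polynomial size for a class containing bounded anti-concentrated product distributions and $\ell_p$ balls. Diakonikolas et al. (2021) proved a statistical query bound $d^{\Omega(\alpha^{-1/2})}$ by moment matching, the method we also use.

With batches, Das et al. (2023) obtain polynomial time at $s=\tilde O(1/\alpha)$. Diakonikolas et al. (2025a) reduce this to any fixed positive power of $1/\alpha$ under certifiable moment bounds. Both results need the batch size to grow with $1/\alpha$.

**Log-concave distributions.** Kothari and Steinhardt (2017) and Diakonikolas et al. (2025b) certify upper bounds on moments. We use the moment map (Cordero-Erausquin and Klartag, 2015; Klartag, 2014), its Stein kernel (Fathi, 2019), and an inequality of Klartag and Kolesnikov (2015).

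Lemma 2 below is not claimed as new. To our recollection it appears, with the same localization argument, in a 2026 preprint of Storozhenko. We also recall estimates like Lemma 1(b) in 2026 work of Chen and Klartag and of Letwin. We prove both lemmas here.

## 3 Problem setting and MoE model design

**Notations.** For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares. For matrices, $\preceq$ is the semidefinite order. The constants $c,C$ and those in $O(\cdot)$ depend only on the parameters $\kappa,K$ defined next.

### 3.1 CL with log-concave tasks

A distribution $\mu$ on $\mathbb R^d$ is *admissible* if it is log-concave, its covariance satisfies $\Sigma\succeq I$, and $\mathbb E xx^\top\preceq\kappa I$. Every log-concave distribution with a density becomes admissible after an affine change of coordinates. We call $\mu$ *$K$-sub-Gaussian* if $\|\langle u,x-\mathbb Ex\rangle\|_{L^j}\le K\sqrt j\,\|u\|$ for all $u$ and all $j\ge1$.

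Round $t\in[T]$ consists of inputs $X_t=(x_{t,1},\dots,x_{t,s})$ and labels $y_t\in\mathbb R^s$.

**Definition 1.** A pair $(\mu,w)$, with $\mu$ admissible and $\|w\|\le B$, is an *$(\alpha,\beta)$-task* of the stream if the following hold.

1. A pool of $\alpha T/\beta$ input batches is drawn independently from $\mu^{\otimes s}$.
2. Some $\alpha T$ of these batches appear in the stream.
3. Their labels satisfy $|y_{t,i}-\langle w,x_{t,i}\rangle|\le\sigma$.

After seeing all pools, an adversary chooses which batches appear, their label errors, all other rounds, and the order. The learner knows $\alpha,\beta,\sigma,B,\kappa$, but not $\mu$ or $w$. We take $\alpha T$ and $\alpha T/\beta$ to be integers.

The case $\beta=1$ is the usual list-decodable model. The case $\beta=\alpha$ allows an arbitrary input-dependent rule to distribute $T$ random batches among tasks.

Unbounded noise is also covered. Suppose each label error is independently at most $\sigma$ with probability at least $1/2$, and count only the batches in which all errors are. With high probability this multiplies $\alpha$ and $\beta$ by $2^{-s-1}$.

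### 3.2 Structure of the MoE model

The learner stores $T$ rounds, computes experts $\hat w_1,\dots,\hat w_M$, and freezes them. A later batch $(X,y)$ is routed to the single expert minimizing $\|y-X^\top\hat w_m\|_\infty$.

### 3.3 Training of the MoE model with key designs

Let $g_1,g_2,\dots$ be quadratic polynomials. A *pseudo-measure of order $n$* on $\{g_i\ge0\}$ is a linear functional $L$ on polynomials of degree at most $2n$ with $L(f^2)\ge0$ and $L(g_if^2)\ge0$ whenever the degrees permit. These are semidefinite constraints. As usual for SoS algorithms, we count a semidefinite program as solvable in time polynomial in its size and ignore rounding errors.

*Key design I: One functional per round.* Given a list $\mathcal C$ of centers, a radius $r$ and a width $\delta$, we use the following variables of order $n$.

- For $c\in\mathcal C$, a pseudo-measure $L_c$ on the ball $\|v-c\|^2\le r^2$, with $\sum_cL_c(1)=1$.
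- For each $c$ and $t$, a pseudo-measure $L_{c,t}$ on the same ball and on the $s$ slabs $(y_{t,i}-\langle v,x_{t,i}\rangle)^2\le(\delta r/2)^2$. We require $L_c-L_{c,t}$ to be nonnegative on squares.

With $\omega_t=\sum_cL_{c,t}(1)$, the program is
$$\min\ \sum_t\omega_t^2\qquad\text{subject to}\qquad\sum_t\omega_t=\alpha T.\tag{1}$$
Its size is linear in $T$, because no products of the weights $\omega_t$ are represented.

*Key design II: Halving the radius.* Each solution of (1) only needs to halve the error. Solving for all centers together keeps the list short.

**Algorithm 1: Training of the experts.** Start with $\mathcal C=\{0\}$ and $r=B$. While $r>\max\{\varepsilon,2\sigma/\delta\}$:

1. Solve (1). If it is infeasible, stop.
2. Each pair $(c,t)$ with $L_{c,t}(1)>0$ casts the vote $L_{c,t}(v)/L_{c,t}(1)\in\mathbb R^d$, with weight $L_{c,t}(1)$.
3. Call a vote *heavy* if the votes within $r/6$ of it weigh at least $\alpha^2T/2$ in total.
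4. Replace $\mathcal C$ by a maximal set of heavy votes with pairwise distances above $r/3$. Halve $r$.

Return $\mathcal C$ as the experts.

## 4 Theoretical results on MoE training for CL

The algorithm needs the following form of certifiable anti-concentration.

**Definition 2.** A *$(k,\gamma,\delta)$-certificate* for $\mu$ is a univariate polynomial $p$ of degree at most $k-2$, with $p\ge1$ on $[-\delta,\delta]$, such that
$$S(u):=\|u\|^4\,\mathbb E_{x\sim\mu}\,p(\langle u,x\rangle)^2$$
satisfies $L(S)\le\gamma L(1)$ for every pseudo-measure $L$ of order $k$ on the unit ball.

**Theorem 1.** *For every $\gamma\in(0,1)$ and every dimension, each admissible distribution has a $(k,\gamma,\delta)$-certificate with the following parameters.*

| Class | $k$ | $\delta$ |
|---|---|---|
| all admissible distributions | $\exp(C\gamma^{-C})$ | $c\gamma^9$ |
| $K$-sub-Gaussian ones | $C\gamma^{-C}$ | $c\gamma^9$ |
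| centered Gaussian ones | $C\gamma^{-2}$ | $c\gamma$ |

The proof is in Appendix B. The ordinary proof of anti-concentration uses log-concavity of the marginal along $u$, which has no evident SoS form in $u$. We use one random matrix $H$ that serves all directions at once. Integration by parts bounds the mass of a thin slab after weighting by $u^\top Hu$. A Poincaré inequality for $H$ then shows that this weight is rarely small. That inequality is quadratic in the test function, so it yields a sum of squares.

**Theorem 2.** *Let $\Lambda=(\alpha\beta)^{-1/s}$. Take $(k,\delta)$ from Theorem 1 with $\gamma=25^{-4}(\alpha\beta/4)^{1/s}$, and put $n=sk$. For the three classes, respectively,*
$$n\le s\exp(C\Lambda^C),\qquad n\le Cs\Lambda^C,\qquad n\le Cs\Lambda^2.$$
*If $T\ge(dn)^{Cn}$, Algorithm 1 runs in time $\mathrm{poly}(T,\log(B/\varepsilon))$ and returns at most $2/\alpha$ experts. For each $(\alpha,\beta)$-task $(\mu,w)$ in the class, with probability at least $1-\alpha/100$, some expert satisfies*
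$$\|\hat w-w\|\le\max\{\varepsilon,\ C\Lambda^9\sigma\}.$$
*For centered Gaussian tasks, $\Lambda^9$ improves to $\Lambda$.*

The proof is in Appendix C. We note three consequences.

1) *Expert number.* There can be $1/\alpha$ tasks on disjoint rounds, so the number of experts is optimal up to a factor of two. All such tasks are recovered together with probability $0.99$.

2) *Single samples.* For $s=1$ and fixed $\alpha,\beta$, the cost is polynomial in $d$ for all admissible tasks. For centered Gaussian tasks and constant $\beta$, it is $(d/\alpha)^{O(\alpha^{-2})}$.

3) *Logarithmic batches.* If $s\ge\log(2/\alpha\beta)$, use only $\lceil\log(2/\alpha\beta)\rceil$ samples per round. Then $\Lambda\le e$, so $n=O(\log(2/\alpha\beta))$ and the error is $\max\{\varepsilon,O(\sigma)\}$ for all admissible tasks.

We next show that the Gaussian exponent is sharp. A statistical query of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function of one round, up to error $\tau$.

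**Theorem 3.** *Let $1\le s\le c\log(1/\alpha)$ and $d\ge\alpha^{-C}$. There is a family of distributions of a round with these properties.*

1. *With probability tending to one as $T\to\infty$, $T$ independent rounds contain an $(\alpha,1/4)$-task with $\mu=\mathcal N(0,I)$, $\|w\|\le1$ and $\sigma=\alpha^2$.*
2. *Suppose a statistical query algorithm outputs at most $d$ vectors, and on every member of the family one of them is within $1/4$ of $w$ with probability $2/3$. Then it makes more than $\exp(d^{1/3})$ queries, or a query of tolerance below $d^{-cs\alpha^{-2/s}}$.*

The proof is in Appendix D. It uses $\beta<1$, and we do not claim a sharp exponent at $\beta=1$.

## 5 Theoretical results on forgetting and generalization

Following Li et al. (2025), the model error of a round is the squared distance between its ground truth and its selected expert. Generalization error averages this quantity, and forgetting averages its later increase.

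**Proposition 1.** *Suppose some expert is within $r_*$ of $w$. Let a later round be a fresh batch from $(\mu,w)$ with label errors at most $\sigma$. This round incurs no forgetting. For each $\eta\in(0,1)$, with probability at least $1-2\eta$, its selected expert satisfies*
$$\|\hat w-w\|\le2\Big(2\sigma+r_*\sqrt{\kappa s/\eta}\Big)\Big(\frac{2}{\alpha\eta}\Big)^{1/s}.$$

The proof is in Appendix E. All experts have norm at most $2B$. So when $\sigma=0$, the expected generalization error on such rounds can be made arbitrarily small, at a training cost polylogarithmic in the inverse error.

## 6 Conclusion

Expert specialization can be guaranteed without a task signal, a random order, Gaussian inputs or any model of the other rounds. Our learner uses a replay buffer and semidefinite programming, and we make no claim about gradient training. Two questions remain open. One is the sharp Gaussian exponent at $\beta=1$. The other is whether an exponent polynomial in $\Lambda$ is possible without sub-Gaussian tails.

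# Appendix

## A Sum-of-squares facts

**(F1)** Sums of squares of bounded degree form a closed convex cone. Hence $\preceq$ is preserved by expectations. It is also preserved by multiplication by sums of squares. If $\mathcal Q$ is a nonnegative quadratic form on a space of functions, then $\mathcal Q(\sum_au^af_a)$ is a sum of squares in $u$, because its Gram matrix is positive semidefinite. Lagrange's identity gives $(\mathbb Efg)^2\preceq\mathbb Ef^2\,\mathbb Eg^2$.

**(F2)** A univariate polynomial that is nonnegative on $[0,\infty)$ equals $\sigma_0+t\sigma_1$. One that is nonnegative on $[a,b]$ equals $\sigma_0+(t-a)(b-t)\sigma_1$. Here $\sigma_0,\sigma_1$ are sums of squares, and no term exceeds the original degree rounded up to an even number.

**(F3)** If $f,g$ are sums of squares, then $jfg^{j-1}\preceq f^j+(j-1)g^j$. Indeed, the difference is $(f-g)^2\sum_{i=0}^{j-2}(i+1)f^{j-2-i}g^i$. For all $f,g$ we also have $(f+g)^{2j}\preceq4^j(f^{2j}+g^{2j})$.

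**(F4)** A pseudo-measure $L$ of order $n$ on the unit ball has $|L(u^a)|\le L(1)$ for each monomial in its domain. If $S$ is a sum of squares of degree $2j$, then $L(S\,\cdot)$ is a pseudo-measure of order $n-j$.

**(F5)** Suppose a functional on univariate polynomials of degree at most $2j$ is nonnegative on squares. By Gauss quadrature, it agrees up to degree $2j-1$ with a finite positive measure, which we call its *law*. If it is also nonnegative on $t$ times squares, the law is supported on $[0,\infty)$.

## B Proof of Theorem 1

Call $\mu$ *regular* if its density is $e^{-V}$ on a ball, where $V$ is convex and smooth with bounded derivatives. Write
$$h=\langle u,x\rangle,\qquad\bar h=\langle u,x-\mathbb Ex\rangle,\qquad\rho=u^\top\Sigma u.$$
We first state three lemmas.

**Lemma 1.** *For regular $\mu$, there is a bounded positive definite random matrix $H$, jointly distributed with $x\sim\mu$, such that $z=u^\top Hu$ satisfies the following for all polynomials $F,q$ and all $j\ge1$.*

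- (a) $\mathbb E[\bar hF(h)]=\mathbb E[zF'(h)]$. In particular, $\mathbb Ez=\rho$.
- (b) $\mathbb Ez^2\preceq2\rho^2$ and $\mathbb E\bar h^4\preceq18\rho^2$.
- (c) $\mathbb Ez^j\preceq3^j\,\mathbb E\bar h^{2j}$.
- (d) $\mathbb Eq(z)^2\preceq(\mathbb Eq(z))^2+4\,\mathbb E(zq'(z))^2$.

**Lemma 2.** *Let $\mu$ be regular and admissible. Let $L$ have order at least $j$ on the unit ball, with $L(1)=1$. Then $L(\mathbb E\bar h^{2j})\le(Cj)^{2j}$. If $\mu$ is $K$-sub-Gaussian, the bound improves to $(Cj)^j$.*

**Lemma 3.** *Fix $K_0\ge1$ and $a\in\{1/2,1\}$. Let $f:\mathbb R\to[-A,A]$ be $A$-Lipschitz, with $A\ge1$, and let $\eta\in(0,1)$. There are an integer $k_0$ and a polynomial $P$ of degree at most $k_0$ such that*
$$\|f(\xi)-P(\xi)\|_{L^8}\le\eta$$
*for every random variable $\xi$ with $\|\xi\|_{L^j}\le K_0j^a$ for all even $j\le k_0$. Here $k_0=\mathrm{poly}(K_0A/\eta)$ if $a=1/2$, and $k_0=\exp(\mathrm{poly}(K_0A/\eta))$ if $a=1$. If $f$ is even, $P$ can be taken even.*

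### B.1 Proof of Lemma 1

Translate so that $\mathbb Ex=0$. For fixed $u$, this only shifts the argument of $F$ in (a). We use three published results.

1. There is a smooth convex $\psi$ on $\mathbb R^d$ such that $e^{-\psi}$ is a probability density and $\nabla\psi$ is a diffeomorphism pushing it to $\mu$. Its Hessian is bounded (Cordero-Erausquin and Klartag, 2015; Klartag, 2014). Let $Y\sim e^{-\psi}$, $x=\nabla\psi(Y)$ and $H=\nabla^2\psi(Y)$.
2. Put $\Gamma(f,g)=\langle H^{-1}\nabla f,\nabla g\rangle$ and $\Gamma(f)=\Gamma(f,f)$. Then $\operatorname{Var}f(Y)\le\mathbb E\Gamma(f)$ (Brascamp and Lieb, 1976).
3. The derivative $H$ of a smooth Brenier map between two log-concave measures satisfies
$$\operatorname{Var}\Phi(H)\le4\,\mathbb E\|H^{1/2}D\Phi(H)H^{1/2}\|_F^2$$
for smooth integrable $\Phi$, where $D\Phi$ is the Euclidean gradient (Klartag and Kolesnikov, 2015).

We have $\bar h=\partial_u\psi$ and $z=\partial_u^2\psi$. Integration by parts against $e^{-\psi}$ gives (a). For $\Phi(H)=q(u^\top Hu)$, the squared norm in the third result equals $(zq'(z))^2$. So (F1) gives (d).

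Define $\mathcal Df=\operatorname{tr}(H^{-1}\nabla^2f)-\langle\nabla V(\nabla\psi),\nabla f\rangle$. The change of variables formula reads $\log\det H=V(\nabla\psi)-\psi$. Differentiating it once gives
$$\mathcal Df=e^{\psi}\operatorname{div}(e^{-\psi}H^{-1}\nabla f),\qquad\mathcal D\bar h=-\bar h.$$
Put $N=H^{-1/2}(\partial_uH)H^{-1/2}$, which is linear in $u$. Differentiating twice gives
$$\mathcal Dz+z=\|N\|_F^2+\langle\nabla^2V\,Hu,Hu\rangle\succeq\|N\|_F^2.\tag{2}$$
Moreover,
$$\Gamma(\bar h)=z,\qquad\Gamma(z)=\|NH^{1/2}u\|^2\preceq z\|N\|_F^2.\tag{3}$$

*Integration by parts.* We claim that $\mathbb E[g\,\mathcal Df]=-\mathbb E\Gamma(f,g)$ for all polynomials $f,g$ in the entries of $\nabla\psi$ and $H$.

The function $\mathcal D\psi=d-\langle\nabla V(x),x\rangle$ is bounded. Therefore
$$\mathbb E[\Gamma(\psi)\mathbf 1_{\psi<R}]=\mathbb E[(R-\psi)_+\mathcal D\psi]=O_\mu(R).$$
So the compactly supported cutoffs $\chi=\min\{1,(2-\psi/R)_+\}$ satisfy $\mathbb E\Gamma(\chi)\to0$ as $R\to\infty$.

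Suppose $f$ is bounded and $\mathcal Df$ is bounded below. Add a constant so that $f\ge0$. Testing $\mathcal Df$ against $\chi^2f$ shows that $\mathbb E\Gamma(f)<\infty$. Testing against $\chi$ and using Fatou's lemma shows that $\mathcal Df\in L^1$. This applies to $\bar h$ and $z$ for each fixed $u$. Bounded functions with these two properties form an algebra. Testing against $\chi g$ and letting $R\to\infty$ proves the claim.

*Part (b).* By (2) and (3),
$$\mathbb E\Gamma(z)=-\mathbb E[z\,\mathcal Dz]\preceq\mathbb Ez^2-\mathbb E\Gamma(z).$$
The Brascamp–Lieb inequality and (F1) give $\mathbb Ez^2-\rho^2\preceq\mathbb E\Gamma(z)\preceq\frac12\mathbb Ez^2$. This is the first claim. The second follows from
$$\mathbb E\bar h^4=3\,\mathbb E[\bar h^2z]\preceq\tfrac12\mathbb E\bar h^4+\tfrac92\mathbb Ez^2.$$

*Part (c).* Let $f=z+\bar h^2$. Then $\mathcal Df=\mathcal Dz+2z-2\bar h^2\succeq f-3\bar h^2$. Also,
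$$\mathbb E[f^{j-1}\mathcal Df]=-(j-1)\mathbb E[f^{j-2}\Gamma(f)]\preceq0.$$
Together with (F3), this gives
$$\mathbb Ef^j\preceq\mathbb E[3\bar h^2f^{j-1}]\preceq\tfrac1j\mathbb E(3\bar h^2)^j+\tfrac{j-1}j\mathbb Ef^j.$$
Rearrange and use $z^j\preceq f^j$. ∎

### B.2 Proof of Lemma 2

Diakonikolas et al. (2025b) prove that every $K$-sub-Gaussian distribution satisfies
$$\mathbb E\bar h^{2j}\preceq(C_0K^2j)^j\|u\|^{2j},\tag{4}$$
where $C_0$ is universal. This gives the second claim.

For the first, we use the localization process of Eldan (2013). It gives random measures $\mu_t$ with $\mathbb E\mu_t=\mu$. Write $\mathbb E_t$ for integration against $\mu_t$, and $a_t,A_t$ for its mean and covariance. Then
$$\mu_t\propto e^{\langle c_t,x\rangle-x^\top B_tx/2}\mu,\qquad B_t=\int_0^tA_{t'}^{-1}dt',\qquad da_t=A_t^{1/2}dW_t.$$
The quadratic form $\rho_t=u^\top A_tu$ satisfies
$$d\rho_t=-\rho_t\,dt+\langle\nu_t,dW_t\rangle,\qquad\nu_t=\mathbb E_t\big[\langle u,x-a_t\rangle^2A_t^{-1/2}(x-a_t)\big].$$

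Each $\mu_t$ is regular. Bessel's inequality, (F1) and Lemma 1(b) give
$$\|\nu_t\|^2\preceq\mathbb E_t\langle u,x-a_t\rangle^4\preceq18\rho_t^2.$$
The coefficients in the equations for $a_t$ and $\rho_t$ are bounded, since the support is bounded. Itô's formula therefore gives $\frac d{dt}L(\mathbb E\rho_t^j)\le9j^2L(\mathbb E\rho_t^j)$. Hence
$$L(\mathbb E\rho_t^j)\le(e^9\kappa)^j\qquad\text{for }t\le1/j.\tag{5}$$

Let $b_t=\langle u,a_t-a_0\rangle$. By Itô's formula and (F3),
$$\tfrac d{dt}\mathbb Eb_t^{2j}=j(2j-1)\mathbb E[b_t^{2j-2}\rho_t]\preceq2j\,\mathbb E\rho_t^j+2j^2\,\mathbb Eb_t^{2j}.$$
Gronwall's inequality and (5) give $L(\mathbb Eb_{1/j}^{2j})\le C^j$.

Now take $t=1/j$. Under $\mu_t$, the vector $B_t^{1/2}x$ is $1$-strongly log-concave, and so $O(1)$-sub-Gaussian. The harmonic–arithmetic mean inequality for matrices gives $B_t^{-1}\preceq t^{-2}\int_0^tA_{t'}dt'$. By (4) and (F3),
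$$\mathbb E_t\langle u,x-a_t\rangle^{2j}\preceq(Cj^2)^j\Big(\frac1t\int_0^t\rho_{t'}dt'\Big)^j\preceq(Cj^2)^j\,\frac1t\int_0^t\rho_{t'}^j\,dt'.$$
Apply (5), and combine the two parts of $\bar h=b_t+\langle u,x-a_t\rangle$ using (F3). ∎

### B.3 Proof of Lemma 3

By Chebyshev's inequality, there is $R=\mathrm{poly}(K_0A/\eta)$ with $\mathbb P(|\xi|>R)\le(\eta/8A)^8$. Extend $f|_{[-R,R]}$ by reflection to a function of period $4R$. Jackson's theorem approximates the extension uniformly within $\eta/4$ by a sum $\sum c_\omega e^{i\omega t}$. Its frequencies satisfy $|\omega|\le\Omega=O(A/\eta)$, and $\sum|c_\omega|\le\mathrm{poly}(K_0A/\eta)$.

At $\xi$, this sum is within $\eta/2$ of $f(\xi)$ in $L^8$. It remains to approximate each $e^{i\omega\xi}$ within $\eta'=1/\mathrm{poly}(K_0A/\eta)$ and take real parts.

*Case $a=1/2$.* The Taylor polynomial of degree $j-1$ has $L^8$ error at most $(\Omega K_0\sqrt{8j})^j/j!$. A polynomially large $j$ suffices.

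*Case $a=1$.* Put $b=1/(1000K_0)$. For $|\zeta|<1$, expand
$$\exp(ibt\operatorname{artanh}\zeta)=\sum_jP_j(t)\zeta^j,\qquad\deg P_j\le j.$$
Since $|\operatorname{Im}\operatorname{artanh}\zeta|<1$, Cauchy's estimate gives $|P_j(t)|\le e^{b|t|}$ for real $t$. It follows that
$$|P_j(t)|\le\sum_{l\le j}\frac{(2eb|t|)^l}{l!}.$$
For $b|t|\le j$, the terms $l=0$ and $l=\lceil b|t|\rceil$ already dominate $e^{b|t|}$. For $b|t|>j\ge1$, Chebyshev's growth bound outside $[-j/b,j/b]$ gives $|P_j(t)|\le e^j(2b|t|/j)^j$. Consequently $\|P_j(\xi)\|_{L^{16}}\le\sum_l(32e^2bK_0)^l\le2$ whenever $16j\le k_0$.

Set $\zeta=\tanh(\omega/b)$, so that $1-|\zeta|\ge\lambda:=e^{-2\Omega/b}$. Truncate the series at $j=J$. The error at $\xi$ has $L^{16}$ norm at most $3/\lambda$. Pointwise, the error is at most $e^{b|t|-\lambda J}/\lambda$. Split at $|\xi|=\lambda J/(2b)$ and use the Hölder and Chebyshev inequalities. The $L^8$ error is at most
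$$\frac{e^{-\lambda J/2}}\lambda+\frac3\lambda\Big(\frac{4bK_0}{\lambda J}\Big)^{1/8}.$$
So $J=\mathrm{poly}(1/\lambda\eta')$ and $k_0=16J$ suffice.

For even $f$, replace $P(t)$ by $(P(t)+P(-t))/2$. ∎

### B.4 Final proof of Theorem 1

**The first two classes.** We may assume that $\mu$ is regular. To see this, convolve $\mu$ with a small Gaussian and condition on a sufficiently large ball. This changes $\kappa$ and $K$ by bounded factors and approximates any finite set of moments. The polynomial $p$ below depends only on $\gamma,\kappa,K$, so its certificate inequality passes to the limit.

By (F4), we may assume $L(1)=1$. Define
$$\tilde{\mathbb E}f=L(\mathbb Ef),\qquad\tilde{\mathbb E}_*f=\kappa^{-2}L(\rho^2\,\mathbb Ef).$$
Since $\kappa-\rho\succeq\kappa(1-\|u\|^2)$, we have $0\le\tilde{\mathbb E}_*f\le\tilde{\mathbb E}f$ for sums of squares $f$.

By (F5), $h$ and $z$ each have a law under either functional, and the laws of $z$ live on $[0,\infty)$. By Lemma 2, Lemma 1(c) and (F3), the laws of $h$ and $\sqrt z$ satisfy the moment hypothesis of Lemma 3 with $K_0=C$. Here $a=1$ in general and $a=1/2$ in the sub-Gaussian case. Lemma 3 also applies to laws of mass below one, by adding an atom at zero.

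These laws are used only for functions of one variable. Every step involving both $h$ and $z$ is an identity or an SoS inequality.

Let $0<\delta\le\theta<1/2$, to be chosen below. We apply Lemma 3 twice with accuracy $\delta$. We take $k$ to be a large constant multiple of the larger resulting $k_0$, which covers all degrees that occur.

*Step 1: A Hardy-type inequality.* For a polynomial $q=q(z)$, write
$$\rho\,\mathbb Eq=\mathbb E[q\,(\rho-z/2)]+\tfrac12\mathbb E[zq].$$
By Lemma 1(a,b), $\mathbb E(\rho-z/2)^2=\frac14\mathbb Ez^2\preceq\frac12\rho^2$. Using $(f+g)^2\preceq\frac32f^2+3g^2$ and (F1), we get
$$\rho^2(\mathbb Eq)^2\preceq\tfrac34\rho^2\,\mathbb Eq^2+\tfrac34\mathbb E(zq)^2.$$
Combining this with Lemma 1(d) yields
$$\tilde{\mathbb E}_*q^2\le16\,\tilde{\mathbb E}_*(zq')^2+3\,\tilde{\mathbb E}(zq)^2.\tag{6}$$

*Step 2: The weight $z$ is rarely small.* Let $q_0(z)=2(1+z/\theta)^{-1/8}$. Then
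$$|zq_0'|\le q_0/8,\qquad zq_0\le2\theta^{1/8}z^{7/8}.$$
The even function $q_0'(t^2)$ is bounded and Lipschitz, with constant $O(\theta^{-3/2})$. Lemma 3 approximates it by a polynomial $Q(t^2)$. Set $q(z)=2+\int_0^zQ$, so that
$$q(z)-q_0(z)=z\int_0^1(Q-q_0')(\lambda z)\,d\lambda.$$
Lemma 3 applies to $\sqrt{\lambda z}$ for every $\lambda\in[0,1]$. By the Hölder and Minkowski inequalities, under either law of $z$,
$$\|q-q_0\|_4+\|z(q-q_0)\|_2+\|z(q'-q_0')\|_2=O(\delta).$$
Applying Lemma 3 to constant random variables also shows that $q\ge1$ on $[0,\theta]$.

Write $\|\cdot\|_*$ for the $L^2$ norm under the starred law. Taking square roots in (6) gives
$$\|q_0\|_*\le\tfrac12\|q_0\|_*+O(\theta^{1/8}).$$
Since $0\le q_0\le2$, it follows that
$$\tilde{\mathbb E}_*q(z)^4=O(\theta^{1/4}).\tag{7}$$

*Step 3: A thin slab has small weighted mass.* Let $p_0$ equal $2$ on $[-\delta,\delta]$, vanish outside $[-2\delta,2\delta]$, and be linear in between. Let $p$ be its approximation from Lemma 3. Then $p\ge1$ on $[-\delta,\delta]$ and $\tilde{\mathbb E}p(h)^4=O(1)$.

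Put $F(t)=\int_0^tp^2$. Because $\int p_0^2\le16\delta$,
$$|F(t)|\le16\delta+|t|\int_0^1|p^2-p_0^2|(\lambda t)\,d\lambda.$$
Hölder's inequality gives $\tilde{\mathbb E}F(h)^2=O(\delta^2)$. By Lemma 1(a) and Cauchy–Schwarz,
$$\tilde{\mathbb E}[z\,p(h)^2]=\tilde{\mathbb E}[\bar hF(h)]=O(\delta).\tag{8}$$

*Step 4: Removing the weight.* The polynomial $z/\theta+q(z)^2-1$ is nonnegative for $z\ge0$. By (F2), it is a sum of squares in $u$. Multiply it by $p(h)^2$ and use (7) and (8):
$$\tilde{\mathbb E}_*p^2\le\theta^{-1}\tilde{\mathbb E}[zp^2]+\big(\tilde{\mathbb E}p^4\cdot\tilde{\mathbb E}_*q^4\big)^{1/2}=O(\delta/\theta+\theta^{1/8}).$$
Since $\|u\|^4\preceq\rho^2$, we have $L(S)\le\kappa^2\tilde{\mathbb E}_*p^2$. Choosing $\theta=(\gamma/C)^8$ and $\delta=(\gamma/C)^9$ gives $L(S)\le\gamma$. Lemma 3 gives the stated bounds on $k$.

**Centered Gaussians.** Let $\mathsf h_j$ be the orthonormal Hermite polynomials, and put $Z(t)=\sum_{j\le J}\mathsf h_j(0)\mathsf h_j(t)$. For $g\sim\mathcal N(0,1)$,
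$$\mathbb EZ(g)^2=Z(0)=\sum_{i\le J/2}\binom{2i}i4^{-i}\ge c\sqrt J.$$
For even $j$, comparing Taylor coefficients gives $|\mathsf h_j(t)/\mathsf h_j(0)-1|\le\cosh(\sqrt j\,t)-1$. Hence $p(t)=2Z(t/\sqrt\kappa)/Z(0)$ is at least $1$ for $|t|\le1/(2\sqrt J)$.

For $0<\rho\le\kappa$, the density of $\mathcal N(0,\rho)$ is at most $\sqrt{\kappa/\rho}$ times that of $\mathcal N(0,\kappa)$. Thus
$$\rho^2\,\mathbb Ep(\sqrt\rho\,g)^2\le4\kappa^2/Z(0)\le\gamma$$
for a suitable $J=O(\gamma^{-2})$. The left side is a polynomial in $\rho$. By (F2), the inequality remains true after substituting $\rho=u^\top\Sigma u$ and applying $L$. ∎

## C Proof of Theorem 2

Fix a task $(\mu,w)$, its set $I$ of $\alpha T$ rounds, and its certificate $p$. For a batch $X$, define the sum of squares
$$G_X(u)=\|u\|^{4s}\prod_{i=1}^sp(\langle u,x_i\rangle)^2.$$
Then $\mathbb EG_X=S^s$. Let $L$ have order $n$ on the unit ball. Applying the certificate to $L(S^j\,\cdot)$ for $j=0,\dots,s-1$ gives $L(S^s)\le\gamma^sL(1)$.

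*Concentration.* Applied to a point mass at a unit vector, the certificate gives $\mathbb Ep(h)^2\le1$. The log-concave density of $h$ is at least $c$ on an interval of length $c$ inside $[-C,C]$. Expanding $p$ in Legendre polynomials on that interval bounds its coefficients by $C^k$.

Each coordinate of $x$ has $L^j$ norm at most $Cj$. So $G_X$ has at most $(d+1)^{2n}$ coefficients, each of $L^2$ norm $(dn)^{O(n)}$. Also $1/(\alpha\beta)=\Lambda^s\le e^n$.

Let $\hat G$ be the average of $G_X$ over the pool. By Markov's inequality and $T\ge(dn)^{Cn}$, with probability at least $1-\alpha/100$ the coefficients of $\hat G-S^s$ have absolute sum at most $\gamma^s$. By (F4), on this event,
$$L(\hat G)\le2\gamma^sL(1)\quad\text{for all }L\text{ of order }n\text{ on the unit ball}.\tag{9}$$

The rest of the proof is deterministic. We show by induction that some center is within $r$ of $w$. This holds initially.

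*The task receives weight.* During the loop, $\sigma\le\delta r/2$. Using the point mass at $w$ for a nearby center and for the rounds in $I$ shows that $\omega=\mathbf 1_I$ is feasible. The optimum $\omega$ is the point of least norm in a convex set. Therefore
$$\sum_{t\in I}\omega_t=\langle\omega,\mathbf 1_I\rangle\ge\|\omega\|^2\ge\alpha^2T.\tag{10}$$

*Little of this weight is far from $w$.* For a center $c$, put $R_c=\|c-w\|+r$ and $u=(v-w)/R_c$. We have
$$R_c^2-\|v-w\|^2\succeq(R_c/r)(r^2-\|v-c\|^2).$$
So $L_c$ is a pseudo-measure on the unit ball in the variable $u$.

Let $t\in I$. On the $i$th slab, $|\langle u,x_{t,i}\rangle|\le(\delta r/2+\sigma)/R_c\le\delta$, so $p(\langle u,x_{t,i}\rangle)^2\ge1$ there. Applying (F2) to one factor at a time gives
$$L_{c,t}(\|u\|^{4s})\le L_{c,t}(G_{X_t})\le L_c(G_{X_t}).$$
Sum over $t\in I$, enlarge the sum to the pool, apply (9), and sum over $c$:
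$$\sum_c\sum_{t\in I}L_{c,t}(\|u\|^{4s})\le2\gamma^s\alpha T/\beta.\tag{11}$$

Let $v_{c,t}$ be the vote of $(c,t)$. By Cauchy–Schwarz and (F3), it lies within $r$ of $c$ and satisfies
$$L_{c,t}(\|u\|^{4s})\ge L_{c,t}(1)\big(\|v_{c,t}-w\|/R_c\big)^{4s}.$$
If $\|v_{c,t}-w\|>r/12$, then $R_c\le\|v_{c,t}-w\|+2r<25\|v_{c,t}-w\|$. By (11), such votes from $I$ weigh at most
$$25^{4s}\cdot2\gamma^s\alpha T/\beta=\alpha^2T/2.$$

*The new list.* By (10), the votes within $r/12$ of $w$ weigh at least $\alpha^2T/2$. Each of them is therefore heavy. By maximality, some new center is within $r/12+r/3<r/2$ of $w$, which completes the induction.

The balls of radius $r/6$ around the new centers are disjoint, and the total weight is $\alpha T$. So there are at most $2/\alpha$ centers.

The loop ends after $O(1+\log(B/\varepsilon))$ stages, with $r\le\max\{\varepsilon,2\sigma/\delta\}$. Each program has size $(T/\alpha)(d+1)^{O(n)}$. Finally, $\gamma=\Theta(1/\Lambda)$ gives the stated bounds on $n$ and on the error. ∎

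## D Proof of Theorem 3

Let $j=\lfloor c_1s\alpha^{-2/s}\rfloor$ for a small constant $c_1$. The hypothesis on $s$ ensures $j\ge s$.

*Hiding an atom.* For $\xi\sim\mathcal N(0,I_s/2)$, the variable $\|\xi\|^2$ has the Gamma$(s/2)$ law. The Gauss–Radau rule for this law, with a node at zero and $j$ other nodes, has positive weights and is exact to degree $2j$. Its nodes are $O(j)$. Its weight at zero is the Laguerre Christoffel number (Szegő, 1975),
$$\binom{j+s/2}j^{-1}\ge\big(e(1+2j/s)\big)^{-s/2}.$$
Draw a squared radius from this rule and an independent uniform direction. The resulting distribution $\pi$ on $\mathbb R^s$ matches the moments of $\xi$ through degree $4j$.

For $\|y\|^2\le4s$, comparing densities gives $\mathcal N(0,I_s)\ge e^{-5s}\mathcal N(y,I_s/2)$. Replace this part of $\mathcal N(0,I_s)$ by $e^{-5s}$ times the translate of $\pi$ to $y$, and call the result $A_y$. It matches the standard Gaussian through degree $4j$. For small $c_1$, its atom at $y$ has mass at least $4\alpha$.

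*The instance.* Put $\zeta=\alpha^2/(2\sqrt s)$. For a unit vector $v$, define a distribution $P_v$ of one round as follows.

1. Draw $y\sim\mathcal N(0,I_s)$ conditioned on $\|y\|^2\le4s$.
2. Draw $\xi_0\sim A_y$ and an independent $g\sim\mathcal N(0,I_s)$.
3. Set $X^\top v=\sqrt{1-\zeta^2}\,\xi_0+\zeta g$, and let $X$ be independent standard Gaussian on $v^\perp$.

If $\xi_0=y$ and the conditioning is dropped, this is a clean Gaussian batch. Its ground truth is $w=\sqrt{1-\zeta^2}\,v$, and its noise is $\zeta g'$ with $g'$ standard Gaussian and independent of $X$.

The event $\{\|y\|^2\le4s,\ \|g'\|^2\le4s\}$ has probability at least $1/2$ under the clean law. On it, all label errors are at most $\alpha^2$. Thus $P_v$ dominates $2\alpha$ times the clean law conditioned on this event. With probability tending to one, the stream contains $\alpha T$ such batches, and they can be realized as a subset of a pool of $4\alpha T$ clean batches. This proves part 1.

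*Correlations.* Let $P_0$ have the same law of $y$, with $X$ standard Gaussian and independent of $y$. Write $dP_v/dP_0=1+f_v$.

The ratio of $\mathcal N(\sqrt{1-\zeta^2}\,\xi_0,\zeta^2I_s)$ to the standard Gaussian has squared $L^2$ norm at most $\zeta^{-s}e^{\|\xi_0\|^2/2}$. The quadrature part of $A_y$ has $\|\xi_0\|^2=O(j)$, and the remainder is dominated by the standard Gaussian. Hence $\|f_v\|^2\le e^{O(j)}\zeta^{-s}\le d^{j/2}$.

For fixed $y$, the function $f_v$ has no Hermite component of degree at most $4j$. By Mehler's formula,
$$|\langle f_v,f_{v'}\rangle|\le|\langle v,v'\rangle|^{4j}d^{j/2}.$$
Choose a set $U$ of $\exp(c\sqrt d)$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Distinct members then have $|\langle f_v,f_{v'}\rangle|\le d^{-j/2}$.

*Queries.* Let $\tau=d^{-j/8}$. If a query $\phi$ has $\langle f_v,\phi\rangle>\tau$ for $m$ members of $U$, then
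$$m^2\tau^2\le m\,d^{j/2}+m^2d^{-j/2},$$
so $m\le d^j$. The same holds for $-\phi$. Since $d\ge\alpha^{-C}$, we have $d^j\le\exp(d^{1/3})$.

Fix the algorithm's randomness and answer every query by its mean under $P_0$. For $\exp(d^{1/3})$ queries of tolerance at least $\tau$, these answers are valid for all but a small fraction of $U$. Each output vector is within $1/4$ of at most one ground truth. So the algorithm fails for most $v\in U$, and averaging over its randomness proves part 2. ∎

## E Proof of Proposition 1

The experts are frozen, so the model error of the round never changes.

Let $\hat w_*$ be within $r_*$ of $w$. By Markov's inequality, $\|X^\top(\hat w_*-w)\|_\infty\le r_*\sqrt{\kappa s/\eta}$ with probability at least $1-\eta$. The selected expert then satisfies
$$\|X^\top(\hat w-w)\|_\infty\le b:=2\sigma+r_*\sqrt{\kappa s/\eta}.$$

A univariate log-concave density is at most the reciprocal of its standard deviation. So a fixed expert farther than $R$ from $w$ satisfies this inequality with probability at most $(2b/R)^s$. Take $R=2b(2/\alpha\eta)^{1/s}$ and sum over the at most $2/\alpha$ experts. ∎
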